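# THE EXACT ENTROPY CONDITION FOR THE $L_1$-NORM DENSITY ESTIMATOR PROCESS

Claude

*Autonomous unpublished manuscript*

The $L_1$-norm density estimator process, indexed by a class $\mathcal K$ of square-integrable kernels supported in a fixed cube of $\mathbf R^d$, is shown to converge weakly for every Lebesgue density when $h_n\to0$, $nh_n^d\to\infty$ and the $L_2$ covering numbers of $\mathcal K$ satisfy $\int_0^\infty\varepsilon\log N(\varepsilon)\,d\varepsilon<\infty$. Giné, Mason and Zaitsev obtained this conclusion for $d=1$, uniformly bounded kernels, $nh_n^2\to\infty$ and $\int_0^\infty\log N(\varepsilon)\,d\varepsilon<\infty$. The new condition is weaker than Dudley's, and it admits classes on which white noise is unbounded. No weaker bound on the covering numbers suffices for all densities. The proof rests on a maximal inequality in terms of Talagrand's functional $\gamma_{2,2}$.

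*AMS subject classifications.* 60F05, 60F17, 62G07.

*Key words and phrases.* Kernel density estimator, $L_1$-norm, weak convergence, entropy, generic chaining, Poissonization.

**1. Introduction: The entropy condition.** Let $X,X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbf R^d$ with Lebesgue density $f$. Put $Q=[-1/2,1/2]^d$, and regard the elements of $L_2(Q)$ as functions on $\mathbf R^d$ that vanish off $Q$. For $K\in L_2(Q)$ and bandwidths $h_n>0$, set

$$f_{n,K}(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)$$

and

$$\xi_n(K)=\sqrt n\,\big\{\|f_{n,K}-Ef_{n,K}\|_1-E\|f_{n,K}-Ef_{n,K}\|_1\big\}.\tag{1.1}$$

The question of the limit law of the $L_1$ error goes back to Devroye and Györfi (1985). Csörgő and Horváth (1988) and Horváth (1991) answered it under regularity assumptions. Using the method of Beirlant and Mason (1995), Mason proved asymptotic normality of $\xi_n(K)$ for every density on the line, when $K$ is bounded, $h_n\to0$ and $nh_n^2\to\infty$ [see Eggermont and LaRiccia (2001)].

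Giné, Mason and Zaitsev (2003) studied $\xi_n$ as a process indexed by a class $\mathcal K$ of kernels. To describe its limit, let $W$ be Gaussian white noise on $\mathbf R^d$, and let $\xi$ be the centered Gaussian process with covariance

$$\sigma(K,K')=\int_{[-1,1]^d}\operatorname{Cov}\big(|W*K(0)|,\,|W*K'(t)|\big)\,dt.\tag{1.2}$$

Write $\partial_2$ for the $L_2$ distance, and $N(\mathcal K,\partial_2,\varepsilon)$ for the least number of open $\varepsilon$-balls centered in $\mathcal K$ that cover $\mathcal K$. Their main theorem states that $\xi_n$ converges weakly to $\xi$ in $\ell^\infty(\mathcal K)$, whatever the density, if $d=1$, $h_n\to0$, $nh_n^2\to\infty$, $\mathcal K$ is uniformly bounded and

$$\int_0^\infty\log N(\mathcal K,\partial_2,\varepsilon)\,d\varepsilon<\infty.\tag{1.3}$$

Zaitsev (2014, 2018) obtained rates of approximation and moderate deviations for a single kernel. We know of no subsequent weakening of (1.3).

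One would expect to be able to replace $\log N$ in (1.3) by $\sqrt{\log N}$, as in Dudley's condition. In fact more is true: the correct integrand is $\varepsilon\log N$.

To state the result in full we need one definition. An increasing sequence $(\mathcal A_j)_{j\ge0}$ of partitions of $\mathcal K$ is *admissible* if $\mathcal A_0=\{\mathcal K\}$ and $\operatorname{Card}\mathcal A_j\le2^{2^j}$. Let $\Delta_j(K)$ be the $\partial_2$-diameter of the cell of $\mathcal A_j$ containing $K$, and put

$$\Gamma_k(\mathcal K)=\inf\ \sup_{K\in\mathcal K}\Big(\sum_{j\ge k}2^j\Delta_j^2(K)\Big)^{1/2},$$

the infimum being over admissible sequences. Thus $\Gamma_0$ is the functional $\gamma_{2,2}$ of Talagrand (2014). Our main result follows.

**THEOREM 1.1.** *Let $\mathcal K\subset L_2(Q)$ satisfy*

$$\int_0^\infty\varepsilon\log N(\mathcal K,\partial_2,\varepsilon)\,d\varepsilon<\infty\tag{1.4}$$

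*or, more generally,*

$$\lim_{k\to\infty}\Gamma_k(\mathcal K)=0.\tag{1.5}$$

*If $h_n\to0$ and $nh_n^d\to\infty$, then, for every density $f$, the processes $\{\xi_n(K):K\in\mathcal K\}$ converge weakly in $\ell^\infty(\mathcal K)$ to a tight centered Gaussian process with covariance* (1.2).

EXAMPLE 1.1. For $d=1$, the kernels in $L_2(Q)$ of total variation at most a given constant form a class with $\log N\asymp1/\varepsilon$ [see Birman and Solomjak (1967)]. This class satisfies (1.4) but not (1.3). A Hölder ball of order $s$ on $Q$ has $\log N\asymp\varepsilon^{-d/s}$. It satisfies (1.4) when $s>d/2$, whereas (1.3) requires $s>d$.

EXAMPLE 1.2. Call $\mathcal K$ pregaussian if $K\mapsto\int K\,dW$ has a version with bounded, uniformly $\partial_2$-continuous paths on $\mathcal K$. Every pregaussian class satisfies (1.5); see Lemma 5.1.

EXAMPLE 1.3. Theorem 1.1 also covers classes that are not pregaussian. Let $(e_j)$ be orthonormal in $L_2(Q)$, let $b_j=1/(j\log j)$, and take

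$$\mathcal K=\Big\{\sum_{j\ge2}c_je_j:|c_j|\le b_j\Big\}.$$

A grid of mesh $b_J$ in the coordinates $j\le J$ has at most $\prod_{2\le j\le J}(3b_j/b_J)\le e^{CJ}$ points, and it approximates $\mathcal K$ within $C/(\sqrt J\log J)$. Hence $\log N=O(\varepsilon^{-2}\log^{-2}(1/\varepsilon))$, and (1.4) holds. Yet $\sup_{\mathcal K}\int K\,dW=\infty$ a.s., because $\sum b_j=\infty$.

The next theorem shows that (1.4) cannot be relaxed, even for bounded densities and for kernels that are uniformly bounded probability densities.

**THEOREM 1.2.** *Let $H:(0,1]\to[0,\infty)$ be nonincreasing, with $\int_0^1\varepsilon H(\varepsilon)\,d\varepsilon=\infty$. There is a countable class $\mathcal K$ of probability densities on $Q$, bounded by $2$, such that*

$$\log N(\mathcal K,\partial_2,\varepsilon)\le H(\varepsilon),\qquad0<\varepsilon\le1,$$

*and with the following property. Whenever $h_n\to0$ and $nh_n^d\to\infty$, there is a density $f\le1$ for which $\sup_{K\in\mathcal K}|\xi_n(K)|\to\infty$ in probability along a subsequence.*

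Together, the two theorems identify exactly the entropy bounds that guarantee convergence for all densities. We do not claim that (1.4) is necessary for an individual class, or that it is optimal for an individual density. The assumption $nh_n^d\to\infty$ cannot be weakened either; see Remark 6.1.

The estimate behind Theorem 1.1 also gives a nonasymptotic inequality. Here and below, $C$ and $c$ are positive absolute constants whose values may change.

**THEOREM 1.3.** *For every law of $X$, absolutely continuous or not, every $n\ge1$ and $h_n>0$, and every $\mathcal K\subset L_2(Q)$,*

$$E\sup_{K\in\mathcal K}|\xi_n(K)|\le C2^d\Big(\Gamma_0(\mathcal K)+\sup_{K\in\mathcal K}\|K\|_2\Big).$$

*Moreover, $\Gamma_0^2(\mathcal K)$ is at most $C$ times the integral in* (1.4).

The idea of the proof is as follows. If the $j$th link of a chain has length $r_j$, sub-Gaussian chaining charges it $2^{j/2}r_j$. We first subtract from each link a linear term built from a smoothed sign of the estimation error. The linear terms are estimated by Hilbert space norms, at no further cost in entropy. What remains comes from the places where the error is small enough to feel the corner of the absolute value, and the different scales must share these places. The cost of the $j$th link becomes $2^{j/2}r_jv_j$, with square-summable weights $v_j$, and the Cauchy–Schwarz inequality produces $\Gamma_k$.

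Several ingredients have precedents. Poissonization, the division into independent blocks and the stopping of the chain follow Giné, Mason and Zaitsev (2003). Carmon, Livni and Yehudayoff (2023) separate a dimension-free linear term from a convexity remainder, at a single scale, in stochastic convex optimization. Choosing the points of a chain by minimizing a functional is familiar from Talagrand (2014) and van Handel (2018). Other sources are credited where they are used.

Sections 2 and 3 contain the preliminary estimates, and Section 4 the chaining argument. Tightness and Theorem 1.3 are proved in Section 5, finite-dimensional convergence in Section 6, and Theorem 1.2 in Section 7.

We write $\|Y\|_{(q)}=(E\|Y\|^q)^{1/q}$ for a real or Hilbert space valued random variable $Y$. All the empirical processes below are continuous in $K\in L_2(Q)$, so their suprema are measurable. Note also that $\|K\|_1\le\|K\|_2$ on $L_2(Q)$.

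**2. Poissonization.** In Sections 2–4, $n$ and $h=h_n$ are fixed, and the law of $X$ is arbitrary. Put $t_i=X_i/h$, let $\Lambda$ be $n$ times the law of $t_1$, and set

$$\Psi_m(K)=\int_{\mathbf R^d}\Big|\sum_{i\le m}K(x-t_i)-\Lambda*K(x)\Big|\,dx.$$

Then $\xi_n=n^{-1/2}(\Psi_n-E\Psi_n)$. Let $\eta$ be Poisson with mean $n$ and independent of the sample, and define $\tilde\xi_n=n^{-1/2}(\Psi_\eta-E\Psi_\eta)$. Since $|\Psi_{m+1}(K)-\Psi_m(K)|\le\|K\|_1$,

$$E\sup_{K\in\mathcal K}|\xi_n(K)-\tilde\xi_n(K)|\le2\sup_{K\in\mathcal K}\|K\|_1.\tag{2.1}$$

The point process $\Pi=\sum_{i\le\eta}\delta_{t_i}$ is Poisson with intensity $\Lambda$. For $b\in\mathbf Z^d$, let

$$D_b=b+[-1/2,1/2)^d,\qquad D_b^+=b+[-1,1)^d,\qquad N_b=\Pi(D_b^+),\qquad\lambda_b=\Lambda(D_b^+).$$

Blocks with $\lambda_b=0$ are ignored. Let $\nu_b$ be the restriction of $\nu=\Pi-\Lambda$ to $D_b^+$, and define

$$T_b:L_2(\mathbf R^d)\to L_2(D_b),\qquad T_bg=(\nu_b*g)|_{D_b}.$$

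Then $\Psi_\eta(K)=\sum_b\|T_bK\|_1$. As $b$ runs over a coset of $2\mathbf Z^d$, the sets $D_b^+$ partition $\mathbf R^d$. The corresponding $\nu_b$ are therefore independent, and their $\lambda_b$ add up to $n$.

With $\hat\nu_b(\omega)=\int e^{-2\pi i\omega\cdot t}\nu_b(dt)$, put

$$\kappa_b=(N_b+\lambda_b)^{1/2},\qquad z_b=\frac{|\hat\nu_b|}{\kappa_b},\qquad Z_b(g)=\Big(1+\frac1{\|g\|_2^2}\int z_b^6|\hat g|^2\,d\omega\Big)^{1/6},$$

and $Z_b(0)=1$. Clearly $z_b\le\kappa_b$. By Plancherel's theorem and Jensen's inequality,

$$\|T_bg\|_1\le\|T_bg\|_2\le\kappa_b\|z_b\hat g\|_2\le\kappa_bZ_b(g)\|g\|_2.\tag{2.2}$$

**LEMMA 2.1.** *For all $\omega$ and $u>0$, $\Pr\{z_b(\omega)>u\}\le Ce^{-cu^2}$. For all $g\in L_2(\mathbf R^d)$ and integers $m\ge2$,*

$$E(\kappa_bZ_b(g))^m\le C^mm!\,\lambda_b(\lambda_b+1)^{m/2-1}.\tag{2.3}$$

PROOF. Drop the index $b$. Let $\phi(t)=e^{-2\pi i\omega\cdot t}$, and let $\bar\phi$ be its $\Lambda$-average over $D^+$. Then

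$$\hat\nu(\omega)=\int_{D^+}(\phi-\bar\phi)\,d\Pi+(N-\lambda)\bar\phi.$$

Given $N$, the first term divided by $\kappa$ has the required tails by Hoeffding's inequality. For the second, the event $N-\lambda\ge u\kappa$ is the event $N-\lambda\ge x$, where $x>0$ solves $x^2=u^2(x+2\lambda)$. Its probability is at most $\exp\{-x^2/(2\lambda+2x)\}\le e^{-u^2/2}$. Also,

$$\Pr\{\lambda-N\ge u\kappa\}\le\Pr\{\lambda-N\ge u\sqrt\lambda\}\le e^{-u^2/2}.$$

This proves the first assertion.

By Minkowski's inequality, it follows that $\|Z(g)\|_{(2m)}\le C\sqrt m$. If $\lambda\ge1$, then $\|\kappa\|_{(2m)}\le C\sqrt{m\lambda}$, which gives (2.3). If $\lambda<1$, use $Z(g)\le1+\kappa$. Then $\kappa Z(g)\le2\sqrt\lambda$ when $N=0$, and $\kappa Z(g)\le4N$ otherwise. Since $EN^m=\lambda E(N+1)^{m-1}\le C^mm!\lambda$, (2.3) holds again. $\square$

We shall use Bernstein's inequality in Hilbert space.

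**FACT 2.1** [Pinelis and Sakhanenko (1986)]. *Let $Y_b$ be finitely many independent centered random vectors in a separable Hilbert space, with $\sum E\|Y_b\|^m\le\frac12m!\,s^2M^{m-2}$ for all $m\ge2$. Then*

$$\Pr\Big\{\Big\|\sum Y_b\Big\|\ge t\Big\}\le2\exp\Big\{-\frac{t^2}{2(s^2+Mt)}\Big\}.$$

*Consequently $\|\sum Y_b\|_{(q)}\le C(\sqrt q\,s+qM)$ for $q\ge2$.*

Consider now finitely many blocks from one coset. Renumber them $b=1,2,\dots$ so that $\lambda_1\ge\lambda_2\ge\cdots$, and extend this sequence by zeros. Let $B_j$ be the set of these blocks with $b>2^j$ if $2^j\le n$, and let $B_j=\varnothing$ if $2^j>n$. The sets $B_j$ decrease with $j$.

**LEMMA 2.2.** *There are numbers $\beta_j\ge0$, depending only on $n$ and $(\lambda_b)$, such that $\sum_{j\ge0}\beta_j^2\le Cn$ and the following holds. Let $B\subset B_j$, and let $Y_b$, $b\in B$, be independent random vectors in a separable Hilbert space. Suppose that $\|Y_b\|\le L\kappa_bZ_b(g)$ for some nonrandom $L$ and $g$. Then*

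$$\Big\|\sum_{b\in B}(Y_b-EY_b)\Big\|_{(2^{j+1})}\le C2^{j/2}\Big(\sum_{b\in B}E\|Y_b\|^2+L^2\beta_j^2\Big)^{1/2}.$$

PROOF. Put $\beta_j=0$ if $2^j>n$. Otherwise put $\beta_j^2=2^jM_j^2$, where

$$M_j^2=(n2^{-j})^{2/3}+\sum_{i\ge j}2^{2(i-j)/3}\lambda_{2^i}.$$

Since $\sum_i2^i\lambda_{2^i}\le2n$, summing geometric series gives $\sum\beta_j^2\le Cn$. For $b\in B_j$ we have $\lambda_b+1\le M_j^2$, and

$$\sum_{b\in B_j}\lambda_b(\lambda_b+1)^{1/2}\le n+\sum_{i\ge j}2^i\lambda_{2^i}^{3/2}\le2^jM_j^3.$$

By (2.3), therefore, $\sum_BE\|Y_b-EY_b\|^m\le m!\,2^j(CLM_j)^m$ for $m\ge3$. Apply Fact 2.1 with $s^2=\sum_BE\|Y_b\|^2+CL^2\beta_j^2$ and $M=CLM_j$. $\square$

**3. Smoothed signs and their weights.** This section constructs the square-summable weights mentioned in the Introduction. The operators $T_b/\kappa_b$ are not uniformly bounded, so we need control of the weights beyond their means. It comes from the fact that a Rademacher sum effectively takes only boundedly many orders of magnitude.

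Let $\zeta_1,\zeta_2,\dots$ be independent symmetric signs. We use the following case of the Kolmogorov–Rogozin inequality.

**FACT 3.1** [Esseen (1968)]. *If $y=a_0+\sum_{i=1}^Na_i\zeta_i$ with real coefficients, and $\tau>0$, then*

$$\Pr\{|y|\le\tau\}\le C\Big(\sum_{i=1}^N\min(1,a_i^2/\tau^2)\Big)^{-1/2}.$$

**LEMMA 3.1.** *For every such $y$,*

$$\sum_{l\in\mathbf Z}\Pr\{2^l\le|y|<2^{l+1}\}^{1/4}\le C.$$

The proof combines the dissociation argument of Tao and Vu (2009) with a form of Goemans' lemma on geometric sequences of integer combinations [see Radzik (1998)].

PROOF. Call $\lfloor\log_2|x|\rfloor$ the order of a nonzero number $x$. We claim that, for every integer $m\ge1$, there is a set of at most $Cm^2$ integers that contains the order of $y$, except when $y=0$ and on an event of probability at most $C2^{-m}$. The $i$th largest of the probabilities in the lemma is then at most $Ce^{-c\sqrt i}$, which suffices.

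We may assume $\Pr\{y\ne0\}\ge2^{-m}$. Let $\tau>0$ be the least number with $\Pr\{0<|y|\le\tau\}\ge2^{-m}$. Then $\Pr\{0<|y|<\tau\}<2^{-m}$. By Fact 3.1,

$$\sum_{i\ge1}\min(1,a_i^2/\tau^2)\le M,$$

where $M$ is an integer with $4^m\le M\le C4^m$. So $I=\{i\ge1:|a_i|>\tau\}$ has at most $M$ elements. By Chebyshev's inequality, $|\sum_{i\ge1,\,i\notin I}a_i\zeta_i|\le M\tau$ with probability at least $1-1/M$.

Let $I_0\subset I$ be maximal such that every nontrivial combination of the $a_i$, $i\in I_0$, with coefficients in $\{-1,0,1\}$ exceeds $\tau$ in absolute value. Given the other signs, at most one choice of the signs in $I_0$ gives $|y|\le\tau$. Hence $\operatorname{Card}I_0\le m$. By maximality, each $a_i$, $i\in I$, lies within $\tau$ of such a combination. Thus, with probability at least $1-1/M$, $y$ lies within $2M\tau$ of the symmetric set

$$\mathcal G=\Big\{\sum_{i\in I_0\cup\{0\}}e_ia_i:\ e_i\in\mathbf Z,\ |e_i|\le M\Big\}.$$

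Suppose that $g_1,\dots,g_J\in\mathcal G$ are positive and $g_{i+1}\ge2g_i$. Their $2^J$ subset sums are distinct, so $2^J\le(2JM+1)^{m+1}$, whence $J\le Cm^2$. The nonzero elements of $\mathcal G$ therefore have at most $Cm^2$ different orders.

Outside the exceptional events, a nonzero $y$ either satisfies $\tau\le|y|\le4M\tau$, which allows $Cm$ orders, or is within a factor $2$ of an element of $\mathcal G$. The claim follows. $\square$

Let $D$ be a unit cube and $0\ne y\in L_2(D)$. For $t>0$, define

$$\ell_y(t)=\int_D\min\Big(\frac{|y|}t,\frac t{|y|}\Big)\,dx\in(0,1].$$

This function is continuous, $t\ell_y(t)$ is nondecreasing, and $\ell_y(t)/t$ is nonincreasing. So for each $r>0$ there is a unique $\tau>0$ with $\tau^2\ell_y(\tau)=r^2$. With $[x]=\max(-1,\min(x,1))$, set

$$S(y,r)=[y/\tau],\qquad\theta(y,r)=r/\tau=\ell_y(\tau)^{1/2}\le1.$$

For $y=0$, take $\tau=\infty$ and $\ell_y=S=\theta=0$. The function $S(y,r)$ is our smoothed sign.

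**LEMMA 3.2.** *Let $y,y'\in L_2(D)$ and $r,r',t>0$.*

(i) $0\le\|y\|_1-\langle S(y,r),y\rangle\le r\theta(y,r)$.

(ii) $\|S(y,r)-S(y',r')\|_2\le(\|y-y'\|_2+r+r')\big(\theta(y,r)/r+\theta(y',r')/r'\big)$.

(iii) *The function $r\mapsto r\theta(y,r)$ is nondecreasing, and $\theta(y,r)\le r/t+t\ell_y(t)/r$.*

PROOF. For (i), the difference is at most $\int_{|y|<\tau}|y|\le\tau\ell_y(\tau)=r\theta(y,r)$.

For (ii), let $\tau'$ correspond to $(y',r')$. We may assume $\tau\le\tau'$ and $\tau<\infty$. First, $\|[y/\tau]-[y'/\tau]\|_2\le\|y-y'\|_2/\tau$. Next, $[y'/\tau]-[y'/\tau']$ vanishes where $|y'|\ge\tau'$, and is at most $|y'|/\tau$ in absolute value elsewhere. Its norm is at most $r'/\tau$, because for $y'\ne0$

$$\int_{|y'|<\tau'}y'^2\le\tau'^2\ell_{y'}(\tau')=r'^2.$$

Since $1/\tau=\theta(y,r)/r$, (ii) follows.

For (iii), $r\theta=\tau\ell_y(\tau)$ and $\tau$ increases with $r$. If $t\le\tau$, then $\theta\le r/t$. If $t>\tau$, then $\theta=\tau\ell_y(\tau)/r\le t\ell_y(t)/r$. $\square$

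**LEMMA 3.3.** *Let $y=y_0+\sum_{i=1}^N\zeta_iy_i$ with nonrandom $y_i\in L_2(D)$. If $0<r_{j+1}\le2^{-1/4}r_j$ for all $j$, then*

$$\sum_j\|\theta(y,r_j)\|_{(4)}^2\le C.$$

PROOF. We may assume that $y$ is not a.s. zero. Put $L(t)=\|\ell_y(t)\|_{(4)}$. Minkowski's inequality gives

$$L(t)\le2\int_D\sum_l\min(2^l/t,\,t/2^l)\Pr\{2^l\le|y(x)|<2^{l+1}\}^{1/4}\,dx,$$

so $\int_0^\infty L(t)\,dt/t\le C$ by Lemma 3.1.

Now $tL(t)$ is nondecreasing and $L(t)/t$ is nonincreasing. Hence, for $r(t)=tL(t)^{1/2}$, the function $\log r$ is Lipschitz in $\log t$, with slope in $[1/2,3/2]$. By Lemma 3.2(iii), $\|\theta(y,r(t))\|_{(4)}\le2L(t)^{1/2}$. Changing variables,

$$\int_0^\infty\|\theta(y,r)\|_{(4)}^2\,\frac{dr}r\le6\int_0^\infty L(t)\,\frac{dt}t\le C.$$

Finally, $\theta(y,r_j)\le2^{1/4}\theta(y,r)$ for $r\in[r_j,2^{1/4}r_j)$, and these intervals are disjoint. $\square$

We return to the Poisson blocks. For $K\in L_2(Q)$ and $r>0$, define the nonrandom weight

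$$w_b^2(K,r)=\sup_\omega E\big[\kappa_b^2\,\theta^2(T_bK,\kappa_br)\,(1+z_b^6(\omega))\big].$$

By Fubini's theorem, for every $g$,

$$E\big[\kappa_b^2\,\theta^2(T_bK,\kappa_br)\,Z_b^6(g)\big]\le w_b^2(K,r).\tag{3.1}$$

**PROPOSITION 3.1.** *If $0<r_{j+1}\le2^{-1/4}r_j$ for all $j$, then $\sum_jw_b^2(K,r_j)\le C\lambda_b$. Also, $E\kappa_b^2Z_b^6(g)\le C\lambda_b$ for every $g$.*

PROOF. Drop the index $b$. Either $z\le\kappa\le1$ or $\kappa^2\ge(\lambda+1)/2$. In both cases,

$$1+z^6\le C\big(1+|\hat\nu|^6/(\lambda+1)^3\big).$$

Let $(\nu',N')$ be an independent copy of $(\nu,N)$, and put $\bar N=N+N'$ and $\bar\kappa=(\bar N+\lambda)^{1/2}$. By Jensen's inequality, $|\hat\nu|^6\le E(|\hat\nu-\hat\nu'|^6\mid\nu)$. By Lemma 3.2(iii), $\kappa\theta(TK,\kappa r)\le\bar\kappa\theta(TK,\bar\kappa r)$.

Condition on the superposition $\sum_{i\le\bar N}\delta_{x_i}$ of the two Poisson processes on $D^+$. The first process is then $\sum_i\frac12(1+\zeta_i)\delta_{x_i}$, with independent symmetric signs $\zeta_i$. Thus $TK$ has the form required in Lemma 3.3, and

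$$\hat\nu(\omega)-\hat\nu'(\omega)=\sum_i\zeta_i\exp(-2\pi\sqrt{-1}\,\omega\cdot x_i).$$

The Cauchy–Schwarz and Khinchine inequalities, applied conditionally, give

$$w^2(K,r)\le CE\Big[\bar\kappa^2\Big(1+\frac{\bar N^3}{(\lambda+1)^3}\Big)\big(E_\zeta\theta^4(TK,\bar\kappa r)\big)^{1/2}\Big].$$

Sum over $r=r_j$ and apply Lemma 3.3 to the sequence $\bar\kappa r_j$. The result is at most

$$CE\big[\bar\kappa^2\big(1+\bar N^3/(\lambda+1)^3\big)\big]\le C\lambda.$$

The same computation with $\theta$ replaced by $1$ proves the second assertion. $\square$

**4. Chaining for the Poissonized process.** For a partition $\mathcal A$ of $\mathcal K$ and a function $\Phi$ on $\mathcal K$, write

$$\operatorname{osc}_{\mathcal A}\Phi=\max_{A\in\mathcal A}\ \sup_{K,K'\in A}|\Phi(K)-\Phi(K')|.$$

**LEMMA 4.1.** *For each $j\ge0$, let at most $\exp(2^{j+1})$ nonnegative random variables be given, each with $\|\cdot\|_{(2^{j+1})}\le1$. Then the supremum $\Theta$ of all these variables satisfies $E\Theta\le C$.*

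PROOF. For $t\ge2e$, Markov's inequality gives $\Pr\{\Theta>t\}\le\sum_j(e/t)^{2^{j+1}}\le C/t^2$. $\square$

**PROPOSITION 4.1.** *Let $\mathcal I$ be a subset of a coset of $2\mathbf Z^d$, and put*

$$\Phi(K)=\sum_{b\in\mathcal I}\big(\|T_bK\|_1-E\|T_bK\|_1\big).$$

*Let $(\mathcal A_j)$ be admissible for $\mathcal K\subset L_2(Q)$, and let $k\ge0$ and $0<\Gamma<\infty$ satisfy*

$$\sum_{j\ge k}2^j\Delta_j^2(K)\le\Gamma^2\qquad\text{for all }K\in\mathcal K.\tag{4.1}$$

*Then $E\operatorname{osc}_{\mathcal A_k}\Phi\le C\sqrt n\,\Gamma$.*

PROOF. By separability and monotone convergence, we may assume that $\mathcal K$ is finite. Since $E\|T_bK\|_1\le2\lambda_b\|K\|_1$, we may also assume that $\mathcal I$ is finite. Number the blocks, and define $B_j$ and $\beta_j$, as in Lemma 2.2.

*Step 1: The chain.* For $j\ge k$, let $a_j=a_j(K)$ be the least number of the form $\Gamma2^{-m/4}$, $m\in\{0,\dots,j-k\}$, such that

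$$a_j\ge\sup_{i\ge k}2^{-|i-j|/4}\,2^{i/2}\Delta_i(K).$$

Then $a_k=\Gamma$ and $a_{j+1}/a_j\in\{2^{-1/4},1,2^{1/4}\}$. With $r_j=2^{-j/2}a_j$, we have

$$\sum_{j\ge k}a_j^2\le C\Gamma^2,\qquad\Delta_j(K)\le r_j,\qquad r_j/2\le r_{j+1}\le2^{-1/4}r_j.\tag{4.2}$$

Let $\mathcal P_j$ be the refinement of $\mathcal A_j$ by the values of $(a_k,\dots,a_j)$. These partitions increase, $\mathcal P_k=\mathcal A_k$, and

$$\operatorname{Card}\mathcal P_j\le2^{2^j}3^j\le\exp(2^{j+1}).$$

Put $w^2=\sum_{b\in\mathcal I}w_b^2$. The number $r_j$ is constant on each cell of $\mathcal P_j$. In each cell, choose a point that minimizes $w(\cdot,r_j)$ over the cell, and let $K_j$ be the point chosen in the cell of $K$. Proposition 3.1, applied to the single kernel $K$, gives

$$\sum_{j\ge k}w^2(K_j,r_j)\le\sum_{j\ge k}w^2(K,r_j)\le Cn.$$

Define $v_k^2=n+\beta_k^2$ and, for $j>k$,

$$v_j^2=w^2(K_j,r_j)+w^2(K_{j-1},r_{j-1})+\beta_j^2,\qquad\delta_j=K_j-K_{j-1}.$$

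Then $K_j\to K$ and

$$\sum_{j\ge k}v_j^2\le Cn,\qquad\|\delta_j\|_2\le2r_j.\tag{4.3}$$

*Step 2: Decomposition in one block.* Fix a block $b$, and omit it from the notation where possible. For $j\ge k$, put

$$y_j=TK_j,\qquad s_j=S(y_j,\kappa r_j),\qquad\theta_j=\theta(y_j,\kappa r_j).$$

Let $s_j=0$ for $j<k$, and $u_j=s_j-s_{j-1}$. For $j>k$, set $Z_j=Z(\delta_j)$ and $\vartheta_j=Z_j(\theta_j+\theta_{j-1})$. Set $\vartheta_k=1$. By Lemma 3.2(ii), (2.2), (4.2) and (4.3),

$$\|u_j\|_2\le\min(2,5\vartheta_j).\tag{4.4}$$

Since $Z_j^2Z^4(g)\le Z_j^6+Z^6(g)$, it follows from (3.1) and Proposition 3.1 that, for all $j\ge k$ and all $g$,

$$\sum_{b\in\mathcal I}E\big[\kappa_b^2\,\vartheta_{j,b}^2\,Z_b^4(g)\big]\le Cv_j^2.\tag{4.5}$$

For $m\ge1$, let $T^{(m)}$ be defined like $T$, with the Fourier multiplier $\hat\nu$ replaced by $\hat\nu\,I(z\le2^{m/4})$. Since $z$ is even, $T^{(m)}$ maps real functions to real functions. Since $z\le\kappa$, it equals $T$ for large $m$. Using $zI(z>2^{m/4})\le2^{-m/4}z^2$, we get

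$$\|T^{(m)}\|\le2^{m/4}\kappa,\qquad\|(T-T^{(m)})g\|_2\le2^{-m/4}\kappa Z^2(g)\|g\|_2.\tag{4.6}$$

The chain in block $b$ is stopped at level $J(b)=\max(\{k\}\cup\{l:b\in B_l\})$. For $l>k$, we have $l\le J(b)$ if and only if $b\in B_l$. Put

$$F_l=\langle s_l,y_l\rangle\quad(k\le l<J(b)),\qquad F_{J(b)}=\|y_{J(b)}\|_1.$$

For $k<l\le J(b)$,

$$F_l-F_{l-1}=G_l+G_l'+\sum_{j=k}^{l-1}\langle u_j,T^{(l-j)}\delta_l\rangle,$$

where

$$G_l=F_l-\langle s_{l-1},y_l\rangle,\qquad G_l'=\sum_{j=k}^{l-1}\langle u_j,(T-T^{(l-j)})\delta_l\rangle.$$

Summing over levels and blocks, and centering, we obtain

$$\Phi(K)=\Phi_0+\sum_{l>k}U_l+\sum_{m\ge1}\sum_{j\ge k}\langle V_{j,m},\delta_{j+m}\rangle+R-ER.\tag{4.7}$$

Here all the sums are finite, and

$$\begin{aligned}
\Phi_0&=\sum_b(F_{k,b}-EF_{k,b}),\\
U_l&=\sum_{b\in B_l}\big(G_{l,b}+G'_{l,b}-E(G_{l,b}+G'_{l,b})\big),\\
V_{j,m}&=\sum_{b\in B_{j+m}}\big((T_b^{(m)})^*u_{j,b}-E(T_b^{(m)})^*u_{j,b}\big),\\
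R&=\sum_b\big(\|T_bK\|_1-\|T_bK_{J(b)}\|_1\big).
\end{aligned}$$

The term $\Phi_0$ is constant on the cells of $\mathcal A_k$. It remains to show that each of the other terms has expected supremum, in absolute value, at most $C\sqrt n\,\Gamma$.

*Step 3: The terms $U_l$.* By Lemma 3.2(i), $\|y_l\|_1-\kappa r_l\theta_l\le F_l\le\|y_l\|_1$. Thus $G_l\ge-\kappa r_l\theta_l$, and

$$G_l\le\kappa r_l\theta_l+\langle u_l,y_{l-1}\rangle+\langle u_l,T\delta_l\rangle.$$

Moreover,

$$\langle u_l,y_{l-1}\rangle\le\|y_{l-1}\|_1-\langle s_{l-1},y_{l-1}\rangle\le\kappa r_{l-1}\theta_{l-1}.$$

With (4.4), this gives

$$|G_l|\le C\kappa r_lZ_l\min(1,\vartheta_l).\tag{4.8}$$

We need two bounds on $G_l'$. First, by (4.4) and (4.6),

$$|G_l'|\le C\kappa r_lZ_l^2\sum_{j=k}^{l-1}2^{-(l-j)/4}\vartheta_j.\tag{4.9}$$

Second, writing $T-T^{(m)}=\sum_{i\ge m}(T^{(i+1)}-T^{(i)})$ and exchanging sums,

$$G_l'=\sum_{i\ge1}\big\langle s_{l-1}-s_{l-1-i},\,(T^{(i+1)}-T^{(i)})\delta_l\big\rangle.$$

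So (4.6) also gives

$$|G_l'|\le C\kappa r_l\sum_{i\ge1}\min(2^{i/4},2^{-i/4}Z_l^2)\le C\kappa r_lZ_l.\tag{4.10}$$

Put $\bar v_l=\sum_{j=k}^l2^{-(l-j)/4}v_j$, so that $\sum_l\bar v_l^2\le Cn$. By (4.5), (4.8), (4.9) and Minkowski's inequality,

$$\sum_{b\in B_l}E(G_{l,b}+G'_{l,b})^2\le Cr_l^2\bar v_l^2.$$

By (4.8) and (4.10), Lemma 2.2 applies with $L=Cr_l$. It yields

$$\|U_l\|_{(2^{l+1})}\le Ca_l\bar v_l.$$

Both $U_l$ and this bound depend on $K$ only through its cell in $\mathcal P_l$. By Lemma 4.1, there is a variable $\Theta$ with $E\Theta\le C$ such that, simultaneously for all $K$,

$$\sum_{l>k}|U_l|\le C\Theta\sum_{l>k}a_l\bar v_l\le C\Theta\sqrt n\,\Gamma.$$

*Step 4: The linear terms.* By (4.4) and (4.6),

$$\|(T^{(m)})^*u_j\|_2\le2^{m/4}\kappa\min(2,5\vartheta_j).$$

Lemma 2.2, applied in $L_2(\mathbf R^d)$ with $B=B_{j+m}\subset B_j$, and (4.5) give

$$\|V_{j,m}\|_{(2^{j+1})}\le C2^{m/4}2^{j/2}v_j.$$

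The vector $V_{j,m}$ depends on $K$ only through its cell in $\mathcal P_j$, although it is paired with a link of level $j+m$. Apply Lemma 4.1 for each $m$. We obtain variables $\Theta_m$ with $E\Theta_m\le C$ such that, for all $K$,

$$\sum_{j\ge k}|\langle V_{j,m},\delta_{j+m}\rangle|\le C\Theta_m2^{-m/4}\sum_{j\ge k}v_ja_{j+m}\le C\Theta_m2^{-m/4}\sqrt n\,\Gamma.$$

The expectations of these bounds add up to at most $C\sqrt n\,\Gamma$.

*Step 5: The remainder.* Put $q_j=\sum_{b\in\mathcal I\setminus B_j}z_b^2$. By (2.2) and the Cauchy–Schwarz inequality,

$$\begin{aligned}
R^2&\le\Big(\sum_b\kappa_b^2\Big)\sum_b\Big\|z_b\sum_{l>J(b)}\hat\delta_l\Big\|_2^2\\
&\le2(\eta+n)\sum_{k<j\le l}\int q_j|\hat\delta_j||\hat\delta_l|\,d\omega\\
&\le C(\eta+n)\sum_{j>k}r_j\|q_j\hat\delta_j\|_2.
\end{aligned}$$

The last step uses the geometric decay of $r_l$.

For every $\omega$, we have $\|q_j(\omega)\|_{(2^{j+1})}\le C2^j$. Indeed, if $2^j\le n$, then $q_j(\omega)$ has at most $2^j$ independent terms, and Lemma 2.1 gives $Ee^{cq_j(\omega)}\le2^{2^j}$. If $2^j>n$, use $q_j\le\eta+n$.

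By Minkowski's inequality, $\|q_j\hat\delta_j\|_2$ has $(2^{j+1})$-norm at most $C2^jr_j$. Lemma 4.1 now provides $\Theta'$, with $E\Theta'\le C$, such that for all $K$

$$R^2\le C(\eta+n)\Theta'\sum_{j>k}2^jr_j^2\le C(\eta+n)\Theta'\Gamma^2.$$

Hence $E\sup_K|R-ER|\le2E\sup_K|R|\le C\sqrt n\,\Gamma$. In view of (4.7), the proof is complete. $\square$

**5. Proof of the tightness part of Theorem 1.1 and proof of Theorem 1.3.** We first compare the conditions on $\mathcal K$. The arguments are standard in generic chaining.

**LEMMA 5.1.** *The quantity $\Gamma_0^2(\mathcal K)$ is at most $C$ times the integral in* (1.4). *Condition* (1.5) *holds if $\mathcal K$ satisfies* (1.4) *or is pregaussian.*

PROOF. Suppose that the integral $I$ in (1.4) is finite. Let

$$e_j=\inf\{\varepsilon:N(\mathcal K,\partial_2,\varepsilon)\le2^{2^j}\}.$$

Then

$$\sum_j2^je_j^2=2\int_0^\infty\varepsilon\sum_{j:\,e_j>\varepsilon}2^j\,d\varepsilon\le CI.$$

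Also $(\operatorname{diam}\mathcal K)^2\le CI$, because $N\ge2$ for $\varepsilon<\operatorname{diam}\mathcal K/2$. For each $i$, choose a partition into at most $2^{2^i}$ sets of diameter at most $3e_i$. Let $\mathcal A_j$ be generated by those with $i<j$. This sequence is admissible, and $\Delta_j\le3e_{j-1}$ for $j\ge1$. Therefore $\Gamma_0^2\le CI$ and $\Gamma_k\to0$.

Now let $\mathcal K$ be pregaussian, and let $\varepsilon>0$. For large $k$, we can partition $\mathcal K$ into at most $2^{2^{k-1}}$ sets $A$ with $E\sup_{K\in A}\int K\,dW\le\varepsilon$. By the majorizing measure theorem [Talagrand (2014), Theorem 2.4.1], each $A$ has an admissible sequence with $\sup_A\sum_j2^{j/2}\Delta_j\le C\varepsilon$. Let $\mathcal A_j$ be trivial for $j<k$. For $j\ge k$, let it be the union of the $(j-1)$th partitions of the sets $A$. This sequence is admissible and gives $\Gamma_k\le C\varepsilon$. $\square$

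PROOF OF THEOREM 1.3. Apply Proposition 4.1 with $k=0$ to each of the $2^d$ cosets. For a single kernel, (2.2) and (2.3) give $E\Phi^2(K)\le Cn\|K\|_2^2$. This proves the inequality for $\tilde\xi_n$, and (2.1) transfers it to $\xi_n$. The last assertion is in Lemma 5.1. $\square$

For oscillations, (2.1) is too crude. We use instead the following comparison.

**FACT 5.1** [Giné, Mason and Zaitsev (2003), Lemma 2.1]. *If $\Pr\{t_1\in B\}\le1/2$ and $F$ is a nonnegative measurable function of finite point measures, then*

$$EF\Big(\sum_{i\le n}I(t_i\in B)\delta_{t_i}\Big)\le2EF\Big(\sum_{i\le\eta}I(t_i\in B)\delta_{t_i}\Big).$$

**THEOREM 5.1.** *Let $X$ have a density $f$, and let $h_n\to0$. There is an $n_0$, depending only on $f$ and $(h_n)$, such that* (4.1) *implies*

$$\sup_{n\ge n_0}E\operatorname{osc}_{\mathcal A_k}\xi_n\le C2^d\,\Gamma.$$

PROOF. By absolute continuity, $\max_b\lambda_b/n\to0$. Choose $n_0$ so that this ratio is at most $1/4$ for $n\ge n_0$. Enumerate each coset, and start a new group whenever the sum of the $\lambda_b$ in the current group exceeds $n/4$. This divides the coset into at most four groups $\mathcal I$, each with $\sum_{\mathcal I}\lambda_b\le n/2$.

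Let $\Psi_m^{\mathcal I}$ be defined like $\Psi_m$, with the integral restricted to $\bigcup_{\mathcal I}D_b$. It depends only on the points in $\bigcup_{\mathcal I}D_b^+$, a set of probability at most $1/2$. By Jensen's inequality and Fact 5.1,

$$\begin{aligned}
E\operatorname{osc}_{\mathcal A_k}(\Psi_n^{\mathcal I}-E\Psi_n^{\mathcal I})
&\le2E\operatorname{osc}_{\mathcal A_k}(\Psi_n^{\mathcal I}-E\Psi_\eta^{\mathcal I})\\
&\le4E\operatorname{osc}_{\mathcal A_k}(\Psi_\eta^{\mathcal I}-E\Psi_\eta^{\mathcal I}).
\end{aligned}$$

Apply Proposition 4.1 and sum over the groups. $\square$

Under (1.5), it follows that for every $\varepsilon>0$ there is a finite partition $\mathcal A$ of $\mathcal K$ with

$$\sup_{n\ge n_0}E\operatorname{osc}_{\mathcal A}\xi_n\le\varepsilon.\tag{5.1}$$

This is the tightness part of Theorem 1.1. Applied to two-point classes, Theorem 5.1 also gives

$$E|\xi_n(K)-\xi_n(K')|\le C2^d\|K-K'\|_2,\qquad n\ge n_0.\tag{5.2}$$

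**6. Proof of the finite-dimensional convergence part of Theorem 1.1.** Throughout this section, except in Remark 6.1, we assume that $h=h_n\to0$ and $\mu_n:=nh^d\to\infty$.

**THEOREM 6.1.** *For every density $f$ and all $K_1,\dots,K_p\in L_2(Q)$, the vector $(\xi_n(K_i))_{i\le p}$ converges in distribution to $(\xi(K_i))_{i\le p}$.*

The measure $\Lambda$ has density $\mu_nf(ht)$. At every Lebesgue point $x$ of $f$,

$$\int_{|t|\le A}|f(x+ht)-f(x)|\,dt\to0\qquad\text{for all }A>0.\tag{6.1}$$

**LEMMA 6.1.** *For bounded $K,K'\in L_2(Q)$, $\operatorname{Cov}(\tilde\xi_n(K),\tilde\xi_n(K'))\to\sigma(K,K')$.*

PROOF. Define $b=b_n(x)$ by $x/h\in D_b$. Blocks whose indices are at sup-distance greater than $1$ are independent. The covariance therefore equals $\int g_n(x)\,dx$, where

$$g_n(x)=\frac1{\mu_n}\int_Q\int_{3Q}\operatorname{Cov}\big(|\nu*K(b+u)|,\,|\nu*K'(b+u')|\big)\,du'\,du.$$

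Fix a Lebesgue point $x$, and consider the centered vector

$$\mu_n^{-1/2}\big(\nu*K(b+u),\ \nu*K'(b+u')\big).$$

By (6.1), its covariance matrix converges to that of $f(x)^{1/2}(W*K(u),W*K'(u'))$. Its cumulants of order $m\ge2$ are $O(\mu_n^{1-m/2})$, uniformly in $u$ and $u'$. So it converges in law to this Gaussian vector, with bounded fourth moments. Bounded convergence gives $g_n(x)\to f(x)\sigma(K,K')$.

By the Cauchy–Schwarz inequality,

$$|g_n(x)|\le3^d\|K\|_\infty\|K'\|_\infty\int_{5Q}f(x+ht)\,dt.$$

The right-hand side converges a.e. and in $L_1(\mathbf R^d)$. The generalized dominated convergence theorem finishes the proof. $\square$

We de-Poissonize by examining the effect of adding one point, a method used by Kesten and Lee (1996) and Penrose and Yukich (2001).

**LEMMA 6.2.** *For bounded $K\in L_2(Q)$, $E|\xi_n(K)-\tilde\xi_n(K)|\to0$.*

PROOF. Assume $K\ne0$, and put $Y_m=\sum_{i\le m}K(\cdot-t_i)-\Lambda*K$. Then

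$$e_m:=E(\Psi_{m+1}-\Psi_m\mid X_1,\dots,X_m)=\int f(x)\int_Qd_m(x,u)\,du\,dx,$$

where

$$d_m(x,u)=|Y_m(x/h+u)+K(u)|-|Y_m(x/h+u)|.$$

Let $m=n+O(\sqrt n)$. Let $x\ne x'$ be Lebesgue points at which $f>0$, and consider

$$\mu_n^{-1/2}\big(Y_m(x/h+u),\ Y_m(x'/h+u')\big).$$

Its mean is $O(h^{d/2})$, and its summands are uniformly $O(\mu_n^{-1/2})$. By (6.1), its covariance matrix tends to $\|K\|_2^2\operatorname{diag}(f(x),f(x'))$. It therefore converges in law to a pair of independent, centered, nondegenerate normal variables.

In particular, $d_m(x,u)=K(u)\operatorname{sign}Y_m(x/h+u)$ with probability tending to $1$, and $E\,d_m(x,u)d_m(x',u')\to0$. Since $|d_m(x,u)|\le|K(u)|$, dominated convergence gives $Ee_m^2\to0$. As the sequence $m$ was arbitrary,

$$\max_{|m-n|\le A\sqrt n}E|e_m|\to0\qquad\text{for every }A>0.$$

The variables $\Psi_{m+1}-\Psi_m-e_m$ are martingale differences bounded by $2\|K\|_1$. Hence $E|\Psi_m-\Psi_n|=o(\sqrt n)$ uniformly for $|m-n|\le A\sqrt n$. The event $|\eta-n|>A\sqrt n$ contributes at most $\|K\|_1\sqrt n/A$ to $E|\Psi_\eta-\Psi_n|$. So $E|\Psi_\eta-\Psi_n|=o(\sqrt n)$, which proves the lemma. $\square$

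**FACT 6.1** [Chen and Shao (2004), Theorem 2.6]. *Let $\{Y_b\}$ be a centered one-dependent random field on a finite subset of $\mathbf Z^d$, with $\operatorname{Var}\sum Y_b=1$. The Kolmogorov distance between $\sum Y_b$ and a standard normal variable is at most $C_d\sum E|Y_b|^3$, where $C_d$ depends only on $d$.*

By passage to the limit, the same holds for series that converge in $L_2$.

PROOF OF THEOREM 6.1. Suppose first that the kernels are bounded. Any linear combination of the $\tilde\xi_n(K_i)$ is the sum of a centered one-dependent field. By (2.2) and (2.3),

$$n^{-3/2}\sum_bE\|T_bK_i\|_1^3\le C2^d\|K_i\|_2^3\Big(\frac{1+\max_b\lambda_b}n\Big)^{1/2}\to0.$$

By Lemma 6.1 and Fact 6.1, the linear combination has the required normal limit. (If its limiting variance is zero, Lemma 6.1 alone suffices.) Lemma 6.2 and the Cramér–Wold device give the assertion for $\xi_n$.

Bounded kernels are dense in $L_2(Q)$, and (1.2) shows that $\sigma$ is continuous on $L_2(Q)\times L_2(Q)$. The general case therefore follows from (5.2). $\square$

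COMPLETION OF THE PROOF OF THEOREM 1.1. By Lemma 5.1, we may assume (1.5). Finite-dimensional convergence and the partition property (5.1) imply weak convergence in $\ell^\infty(\mathcal K)$ to a tight limit [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6]. $\square$

REMARK 6.1. The condition $nh_n^d\to\infty$ is necessary if $\xi_n(K)$ is to converge in law to $\xi(K)$ for all densities, even for one kernel $K\ne0$. Suppose that $nh_n^d\le A$ along a subsequence, and take a density $f\le\varepsilon/A$, where $\varepsilon\le1$. Along the subsequence, $EY_{n-1}^2(u)\le2\varepsilon\|K\|_2^2$ for all $u$. Moreover,

$$\big|\Psi_n-\Psi_{n-1}-\|K\|_1\big|\le2\int_Q|Y_{n-1}(t_n+u)|\,du.$$

The Efron–Stein inequality gives $\operatorname{Var}\xi_n(K)\le8\varepsilon\|K\|_2^2$. On the other hand, $\sigma(K,K)>0$, because the integrand in (1.2) is continuous, nonnegative, and positive at $0$. For small $\varepsilon$, Fatou's lemma excludes convergence to $\xi(K)$.

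**7. Proof of Theorem 1.2.** We place the perturbations belonging to different scales on disjoint parts of $Q$, and use a density that is concentrated on very small cubes. The contributions of the scales then add. The sizes of the parts are chosen to give equality, up to constants, in the Cauchy–Schwarz inequality.

*Step 1: The class.* For $j\ge1$, let

$$H_j=H(2^{-j})-H(2^{1-j}),\qquad M_j=\lfloor\exp\min(H_j,4^j)\rfloor,\qquad\alpha_j=4^{-j}\log M_j\le1.$$

The hypothesis gives $\sum4^{-j}H(2^{-j})=\infty$. Hence $\sum4^{-j}H_j=\infty$, and so $\sum\alpha_j=\infty$. We can therefore choose disjoint finite sets $\mathcal J_p$, $p\ge1$, such that

$$j\ge2p\ \text{ and }\ \alpha_j\ge2^{-j}\quad(j\in\mathcal J_p),\qquad4^p\le A_p:=\sum_{j\in\mathcal J_p}\alpha_j\le2\cdot4^p.$$

For $j\in\mathcal J_p$, let $\ell_j$ be the integer power of $2$ in $(\alpha_j/(8A_p),\,\alpha_j/(4A_p)]$. These numbers add up to at most $1/4$. Choose disjoint closed intervals $I_j\subset(0,1/2)$, $j\in\mathcal J_p$, of lengths $\ell_j$. Put

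$$R_j=\{x\in Q:x_1\in I_j\},\qquad c_j=2^{-j-4}\ell_j^{-1/2}.$$

Then $c_j^2\le2^{-j-5}A_p\le1$.

Let $\gamma=\gamma_p$ be an integer power of $2$, to be fixed in Step 2. We require it to be smaller than all the $\ell_j$ and all the gaps between the intervals $[-1/2,0]$ and $I_j$, $j\in\mathcal J_p$. Define $g_{j,0}=0$ and

$$g_{j,i}(x)=c_jI(x\in R_j)\big(1+\cos(2\pi ix_1/\gamma)\big),\qquad1\le i<M_j.$$

For $i\ge1$, we have $\int g_{j,i}=c_j\ell_j\le2^{-j-4}$ and $\|g_{j,i}\|_2\le2^{-j-3}$.

Let $K_0(x)=2I(x\in Q,\,x_1\le0)$. Let $\mathcal K_p$ consist of the kernels

$$K=K_0+\sum_{j\in\mathcal J_p}\Big(g_{j,i_j}-K_0\int g_{j,i_j}\Big),\qquad0\le i_j<M_j,\tag{7.1}$$

and put $\mathcal K=\bigcup_p\mathcal K_p$. These kernels are probability densities bounded by $2$.

The $j$th summand in (7.1) has norm at most $2^{-j-2}$. So the kernels with $i_j=0$ for all $j>J$ approximate $\mathcal K$ within $2^{-J-2}$. Their number is at most $\prod_{j\le J}M_j\le\exp H(2^{-J})$. For $2^{-J-1}<\varepsilon\le2^{-J}$, it follows that

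$$\log N(\mathcal K,\partial_2,\varepsilon)\le H(2^{-J})\le H(\varepsilon).$$

*Step 2: A Gaussian lower bound.* Fix $p$. Let $\mu$ be the uniform probability measure on $[0,\gamma]^d$, let $W_\mu$ be white noise with control measure $\mu$, and put $U(g)=\|W_\mu*g\|_1$.

If $i\ge1$ and $x-[0,\gamma]^d\subset R_j$, then

$$W_\mu*g_{j,i}(x)=c_j\big(\chi_0+\chi_i\cos(2\pi ix_1/\gamma)+\chi_i'\sin(2\pi ix_1/\gamma)\big).$$

Here the $\chi$'s are independent centered normal variables, $\chi_0$ has variance $1$, and the others have variance $1/2$. The remaining $x\in R_j+[0,\gamma]^d$ form a set of measure $O(\gamma)$. Thus, as $\gamma\to0$,

$$\|U(g_{j,i})-c_j\ell_j\psi_i\|_{(2)}\to0,\qquad\psi_i=\int_0^1|\chi_0+\chi_i\cos2\pi t+\chi_i'\sin2\pi t|\,dt.$$

For $i\ne i'$, $\operatorname{Var}(\psi_i-\psi_{i'})$ is a positive absolute constant. Fix $\gamma_p$ so small that

$$\operatorname{Var}\big(U(g_{j,i})-U(g_{j,i'})\big)\ge c4^{-j}\ell_j,\qquad j\in\mathcal J_p,\quad1\le i<i'<M_j.\tag{7.2}$$

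Let $\mathcal K_p'$ be the set of kernels (7.1) with all $i_j\ge1$. The convolutions of their pieces with $W_\mu$ have disjoint supports, so

$$U(K)=\Big(1-\sum_{j\in\mathcal J_p}c_j\ell_j\Big)U(K_0)+\sum_{j\in\mathcal J_p}U(g_{j,i_j}),\qquad K\in\mathcal K_p'.$$

Let $G$ be a centered Gaussian process with the same covariance as $U$. It satisfies the same identity a.s. Since $\log M_j\ge2^j$, we have $\log(M_j-1)\ge\frac12\log M_j$. Sudakov's minoration and (7.2) now give

$$\begin{aligned}
E\max_{\mathcal K_p'}G&=\sum_{j\in\mathcal J_p}E\max_{1\le i<M_j}G(g_{j,i})\\
&\ge c\sum_{j\in\mathcal J_p}(\ell_j\alpha_j)^{1/2}\ge cA_p^{1/2}\ge c2^p.
\end{aligned}$$

On the other hand, $\operatorname{Var}G(K)\le EU^2(K)\le2^d\|K\|_2^2\le2^{d+2}$. By the Gaussian Poincaré inequality, the variance of the maximum obeys the same bound. Chebyshev's inequality yields

$$\pi_p:=\Pr\Big\{2^{(1-p)/2}\max_{\mathcal K_p'}|G|\le2p\Big\}\to0\qquad\text{as }p\to\infty.\tag{7.3}$$

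*Step 3: The density.* For $h=h_n\le1$, put $L=\lceil1/(\gamma_ph)\rceil$. Let $\phi_{p,n}$ be the uniform density on the union of the cubes

$$h\big(3b+[0,\gamma_p]^d\big),\qquad b\in\{0,\dots,L-1\}^d.$$

Then $\phi_{p,n}\le1$. Its support lies in the cube $O_p=[0,3/\gamma_p+1]^d$, which does not depend on $n$.

Suppose that $2^{-p}\phi_{p,n}$ is a component of $f$, at sup-distance greater than $1$ from the rest of the support. Its contribution to $\tilde\xi_n$ is then independent of the remaining contribution, and has the law of

$$S_{p,n}(K)=2^{-p/2}L^{-d/2}\sum_{b=1}^{L^d}\lambda^{-1/2}\big(\|\nu_b'*K\|_1-E\|\nu_b'*K\|_1\big).$$

Here the $\nu_b'$ are independent compensated Poisson processes with intensity $\lambda\mu$, and $\lambda=n2^{-p}L^{-d}$.

For fixed $p$, both $L$ and $\lambda$ tend to infinity with $n$. The cumulant argument of Lemma 6.1 shows that the variables $\lambda^{-1/2}\|\nu_1'*K\|_1$, $K\in\mathcal K_p'$, have bounded fourth moments, and that their covariances converge to those of $U$. By Lyapunov's theorem, $S_{p,n}$ converges in law to $2^{-p/2}G$ on the finite set $\mathcal K_p'$.

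Let $S_{p,n}'$ be an independent copy of $S_{p,n}$. We can then choose an increasing sequence $n_p$, with $h_{n_p}\le1$, such that

$$\Pr\Big\{\max_{\mathcal K_p'}|S_{p,n_p}-S_{p,n_p}'|\le2p\Big\}\le\pi_p+1/p.\tag{7.4}$$

Choose translates $x_p+O_p$ at mutual sup-distances greater than $1$, and set

$$f=\sum_{p\ge1}2^{-p}\phi_{p,n_p}(\cdot-x_p).$$

This is a density bounded by $1$. For this density, $\tilde\xi_{n_p}$ has the law of $S_{p,n_p}+V$, with $V$ independent of $S_{p,n_p}$. For every fixed vector $v$, the triangle inequality and independence give

$$\Pr\Big\{\max_{\mathcal K_p'}|S_{p,n_p}+v|\le p\Big\}^2\le\Pr\Big\{\max_{\mathcal K_p'}|S_{p,n_p}-S_{p,n_p}'|\le2p\Big\}.$$

Conditioning on $V$ and using (7.3) and (7.4), we obtain

$$\Pr\Big\{\sup_{K\in\mathcal K}|\tilde\xi_{n_p}(K)|\le p\Big\}\le(\pi_p+1/p)^{1/2}\to0.$$

By (2.1), $\sup_{K\in\mathcal K}|\xi_{n_p}(K)|\to\infty$ in probability. $\square$
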